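# ExpensivE: Polyhedral Knowledge Graph Embeddings Need Exponentially Many Inequalities to Combine Composition with Full Expressiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based knowledge graph embeddings are designed to (1) represent any knowledge graph (KG) and (2) capture inference patterns, above all general composition, through the geometry of their regions. ExpressivE achieves each goal separately. Unrestricted convex polytopes achieve both at once, and several models have sought a compact substitute for them. We prove that no compact substitute exists among explicitly described polyhedra. There are five fixed composition patterns and, for every $n\ge3$, a KG with $n$ entities and $O(n)$ triples, such that every polyhedral embedding capturing both needs $2^{n-2}$ linear inequalities, *whatever its dimension*. This is optimal up to a factor of $4+o(1)$. An exponential bound persists if patterns may be violated by a sufficiently small inverse-polynomial amount and false triples are rejected with inverse-polynomial margin. On a second family of KGs, every constant-depth piecewise polynomial scoring function with closed convex acceptance regions needs $2^{\Omega(\sqrt n)}$ gates. The cause is a rigidity theorem: composition can force a closed convex region to decide a transportation problem. Conversely, a transportation problem with $n^2$ hidden variables always suffices.

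## 1 Introduction

A knowledge graph embedding model (KGE) assigns a vector to each entity. A *region-based* KGE also assigns a region to each relation, and accepts a triple when the concatenated head and tail vectors lie in that region.

**Inference Patterns.** Regions can enforce rules. If composing the regions of $r_1$ and $r_2$ gives a subset of the region of $r_3$, then all predictions obey $r_1(X,Y)\land r_2(Y,Z)\Rightarrow r_3(X,Z)$, wherever the entities are placed. Pavlović & Sallinger (2023) call this pattern *general composition*. They show that their model ExpressivE captures it, and that ExpressivE is *fully expressive*, using $O(|E||R|)$ inequalities per relation.

**Challenge.** These two results construct different embeddings. KG completion needs a single embedding that fits the data and enforces the rules. For composition patterns, such an embedding always exists if regions may be arbitrary convex polytopes (Gutiérrez-Basulto & Schockaert, 2018). All known compact region shapes handle only restricted sets of patterns. This leaves open whether a better shape, or a polynomially larger dimension, would handle them all.

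**Contribution.** We fix one set $\Sigma_5$ of five recursive composition patterns. Our lower bounds concern embeddings with closed convex regions that capture both $\Sigma_5$ and a suitable KG with $n$ entities.

- We prove a **rigidity theorem**. On suitable mixtures of entity vectors, one region is completely determined, and membership in it is the feasibility of a transportation problem.
- We derive that this region needs **$2^{n-2}$ linear inequalities in any dimension**, whereas $2^n+2n+3$ always suffice. An exponential bound also holds for approximate capture with a margin.
- We prove that **shallow scoring functions do not help**. A piecewise polynomial circuit for the region needs $2^{\Omega(\sqrt n)}$ gates at constant depth. A ReLU network of polynomial size needs depth $\Omega(\sqrt n/\log n)$.
- We **locate the source of the cost**. It disappears if regions may use hidden variables, or if no triple of the KG helps to derive itself.

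**Table 1:** Worst-case cost per relation of capturing composition patterns together with a KG on $n$ entities, for closed convex regions.

| Description of the regions | Necessary | Sufficient |
|---|---|---|
| Products of blocks of $b$ entity coordinates (ExpressivE: $b=1$) | $b\ge n-1$ | $b=n-1$ |
| Linear inequalities | $2^{n-2}$ | $2^n+2n+3$ |
| Convex constraints on $k$ linear features each | $2^{n-k-1}$ | $2^n+2n+3$ |
| Piecewise polynomial circuits of constant depth | $2^{\Omega(\sqrt n)}$ gates | $O(2^n)$ gates |
| Linear programs with hidden variables | no bound claimed | $O(n^2)$ variables and constraints |

**Organization.** Section 2 defines the problem and Section 3 discusses related work. Section 4 presents the hard KGs and the rigidity theorem. Section 5 states the lower bounds, Section 6 gives upper bounds, and Section 7 concludes. Complete proofs are in the appendix.

## 2 Capturing Graphs and Patterns Jointly

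A KG $G$ is a set of triples $r(a,b)$ over finite sets $E$ of entities and $R$ of relations. We write $n=|E|$.

**Embeddings.** An embedding consists of vectors $\mathbf e_a\in\mathbb R^d$ for $a\in E$ and regions $X_r\subseteq\mathbb R^{2d}$ for $r\in R$. It *accepts* $r(a,b)$ if $(\mathbf e_a,\mathbf e_b)\in X_r$. It *captures* $G$ if it accepts exactly the triples of $G$. Thresholding a continuous convex distance function gives a closed convex region.

**Inference Patterns.** We abbreviate general composition as $r_1\circ r_2\Rightarrow r_3$. An embedding *captures* this pattern if, for all $\mathbf x,\mathbf y,\mathbf z\in\mathbb R^d$,
$$(\mathbf x,\mathbf y)\in X_{r_1}\ \text{ and }\ (\mathbf y,\mathbf z)\in X_{r_2}\quad\Longrightarrow\quad(\mathbf x,\mathbf z)\in X_{r_3}.$$
Hierarchy, symmetry and inversion are treated analogously. This is the lifted notion that Pavlović & Sallinger (2023) call capturing a pattern *exactly*. Our lower bounds do not need their further requirement of exclusiveness, and our upper bounds do not claim it.

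**Joint Expressiveness.** Given patterns $\Sigma$ and a KG $G$ that is closed under them, we ask how small an embedding capturing both can be.

## 3 Related Work

**General Convex Models.** Gutiérrez-Basulto & Schockaert (2018) place entities at the vertices of a simplex and take convex hulls of the true pairs. This handles a class of rules that includes composition. Charpenay & Schockaert (2024) regard general polytopes as impractical because of their exponential number of parameters. That observation does not exclude that each instance has some much simpler model.

**Compact Models.** BoxE (Abboud et al., 2020) and BoxLitE (Lourenço et al., 2026) target languages without composition. Octagons capture certain sets of composition patterns without repeated relations (Charpenay & Schockaert, 2024). ReshufflE captures left-regular rule bases, and arbitrary path rules up to a bounded number of inference steps (Pavlović et al., 2024). The last two papers also prove limitations of their own constructions. Bourgaux et al. (2024) point out that full expressiveness and patterns need not be attainable in the same embedding, and show that mutual exclusion causes such a failure for ExpressivE.

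**Lower Bounds.** The dimension bounds known for bilinear KGEs are linear in $n$ (Wang et al., 2018; Badreddine et al., 2026). Our circuit bound follows the method of Mulmuley (1999), who derived parallel lower bounds for maximum flow from the exponential complexity of parametric cuts (Carstensen, 1983). It is classical that hidden variables can shorten the description of a polytope exponentially (Yannakakis, 1991).

**Our Work.** These techniques apply to a *given* polytope, whereas a KGE is free to choose its dimension, vectors and regions. Our new step is to show that composition removes this freedom. To our knowledge, this gives the first superpolynomial size bound that holds for all polyhedral embeddings of a KG under a fixed set of composition patterns.

## 4 Restriction Graphs and the Virtual Triple Space

This section builds the hard KGs and describes their regions in the virtual triple space $\mathbb R^{2d}$.

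**Patterns.** We use seven relations $s,f_0,f_1,g_0,g_1,u_0,u_1$. The set $\Sigma_5$ consists of
$$s\circ s\Rightarrow s,\qquad g_b\circ s\Rightarrow u_b,\qquad u_b\circ f_b\Rightarrow s\qquad(b\in\{0,1\}).$$
If $g_b$ is the inverse of $f_b$, these patterns say that $s$ is transitive and that $f_0$ and $f_1$ preserve it. They are also the familiar rules for reachability along two kinds of matched brackets (Reps, 1998). Appendix C gives a variant in which each pattern uses three distinct relations.

**Entities.** Our entities are Boolean functions $\varphi:\{0,1\}^m\to\{0,1\}$, ordered pointwise. We write $\bot,\top$ for the constants and $v_i$ for the function $z\mapsto z_i$. The *restriction* of $\varphi$ by a bit $b$ is
$$\varphi^b(z_1,\dots,z_m)=\varphi(b,z_1,\dots,z_{m-1}).$$

**Triples.** Let $E$ contain $\bot,\top$ and be closed under both restrictions. Its *restriction graph* contains, for $\varphi,\psi\in E$ and $b\in\{0,1\}$, the triples
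$$f_b(\varphi,\varphi^b),\quad g_b(\varphi^b,\varphi),\qquad\text{and, if }\varphi\le\psi,\quad s(\varphi,\psi),\quad u_b(\varphi^b,\psi).$$
It is closed under $\Sigma_5$, because $\varphi\le\psi$ implies $\varphi^b\le\psi^b$. We mainly use two such graphs, each with $O(n)$ triples:

- $G^1_m$ has the entities $\bot,\top,v_1,\dots,v_m$.
- $G^2_m$ additionally has all disjunctions $v_i\lor v_j$ with $i<j$.

**Admissible Embeddings.** We call an embedding of a restriction graph *admissible* if:

1. all its regions are convex;
2. it captures $\Sigma_5$;
3. it accepts every triple of the graph;
4. $(\mathbf e_\top,\mathbf e_\bot)$ lies outside the closure of $X_s$.

Every embedding with closed convex regions that captures both the graph and $\Sigma_5$ is admissible. Admissibility asks for less, since only one false triple has to be rejected.

**Mixtures.** Let $\Delta$ be the set of probability distributions on $E$. Each $p\in\Delta$ has a vector $\mathbf e(p)=\sum_\varphi p_\varphi\mathbf e_\varphi$ and a mean function $\bar p=\sum_\varphi p_\varphi\varphi$. We study the regions through
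$$Y_r=\{(p,q)\in\Delta\times\Delta:(\mathbf e(p),\mathbf e(q))\in X_r\}.$$
A *coupling* of $p$ and $q$ is a joint distribution with these marginals. We write $p\preceq q$ if some coupling is supported on pairs $\varphi\le\psi$. This is the usual stochastic order.

**Theorem 4.1 (Rigidity).** *In every admissible embedding of a restriction graph, all $p,q\in\Delta$ satisfy*
$$p\preceq q\quad\Longrightarrow\quad(p,q)\in Y_s\quad\Longrightarrow\quad\bar p(z)\le\bar q(z)\ \text{ for all }z\in\{0,1\}^m.$$

The first implication is convexity. For the second, the four bracket patterns let us feed the bits of $z$ to both mixtures. This moves any violation onto the segment between $\mathbf e_\bot$ and $\mathbf e_\top$. There, transitivity and convexity enlarge it until it approaches the false triple $s(\top,\bot)$. Thus five patterns impose $2^m$ tests on one region.

Wherever the two outer conditions coincide, the embedding has no freedom left. This can be arranged for any transportation problem.

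**Theorem 4.2 (Forced Transport).** *For every $\rho\subseteq[m]\times[m']$, there is a restriction graph with at most $m(m'+1)+2$ entities, among them $v_1,\dots,v_m$ and $\psi_1,\dots,\psi_{m'}$ (not necessarily distinct), with the following property. In every admissible embedding, and for all distributions $p$ on $[m]$ and $q$ on $[m']$,*
$$\Big(\sum_ip_i\mathbf e_{v_i},\ \sum_jq_j\mathbf e_{\psi_j}\Big)\in X_s\iff p\text{ and }q\text{ have a coupling supported on }\rho.$$

Appendix C proves both theorems.

## 5 Limits of Knowledge Capturing

This section turns rigidity into lower bounds. None of them restricts the dimension or the precision of the parameters.

### 5.1 Regions

A *convex constraint on $k$ features* is a condition $L(\mathbf x,\mathbf y)\in C$, where $L:\mathbb R^{2d}\to\mathbb R^k$ is linear and $C\subseteq\mathbb R^k$ is convex. Linear inequalities and the bands of ExpressivE have $k=1$.

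**Theorem 5.1 (Exponential Size).** *Let $m\ge1$ and $n=m+2$. In every admissible embedding of $G^1_m$:*

*(a) The entity vectors are affinely independent, so $d\ge n-1$.*

*(b) If $X_s$ is the intersection of $N$ convex constraints on $k\ge1$ features each, then $N\ge2^{n-k-1}$. In particular, a polyhedron $X_s$ needs at least $2^{n-2}$ linear inequalities.*

ExpressivE treats every entity coordinate in its own correlation subspace. The natural generalization to blocks of coordinates fails too.

**Corollary 5.2.** *Partition the $d$ entity coordinates into blocks. Suppose that every region is a product of closed convex sets, each constraining the head and tail coordinates of one block. If the embedding captures $G^1_m$ and $\Sigma_5$, then some block has at least $n-1$ coordinates. In particular, no ExpressivE embedding captures $\Sigma_5$ together with the three-entity graph $G^1_1$.*

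### 5.2 Scoring Functions

A region with many facets can still have a short scoring function, as the $\ell_1$ ball shows. We therefore consider *piecewise polynomial circuits*. Their inputs are the coordinates of $(\mathbf x,\mathbf y)$, and they have three kinds of gates:

- affine functions, with arbitrary real coefficients and fan-in;
- products of two values;
- step gates, which map $t$ to $1$ if $t>0$ and to $0$ otherwise.

A circuit *decides* a region if one of its step gates is the indicator of that region or of its complement. Inputs have degree 1 and step gates have degree 0. Affine gates take the maximum of the degrees of their arguments, and products take the sum. The *degree* $D\ge1$ of the circuit is the largest degree that occurs. At depth $T$, we have $D\le2^T$.

This class contains thresholded ReLU networks, with $D=1$. It also contains thresholded $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of distance functions like those of BoxE and ExpressivE, at constant depth.

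**Theorem 5.3 (No Shallow Scoring Function).** *Let $\ell\ge1$ and consider an admissible embedding of $G^2_{2\ell}$, which has $n=2\ell^2+\ell+2$ entities. If a piecewise polynomial circuit with $N$ gates, depth $T$ and degree $D$ decides $X_s$, then*
$$(11ND)^{2T+1}\ge2^\ell.$$

Constant depth therefore forces $2^{\Omega(\sqrt n)}$ gates. Polynomial size forces depth $\Omega(n^{1/4})$, and depth $\Omega(\sqrt n/\log n)$ if the degree is also polynomial. The proof finds a plane on which the boundary of $X_s$ has $2^\ell$ edges.

### 5.3 Approximate Capture

Trained embeddings rarely satisfy patterns perfectly. Let
$$\delta_r(p,q)=\inf\{\|p-p'\|_1+\|q-q'\|_1:(p',q')\in Y_r\}.$$
We say that $r_1\circ r_2\Rightarrow r_3$ holds *up to $\varepsilon$* if $(p,q)\in Y_{r_1}$ and $(q,w)\in Y_{r_2}$ imply $\delta_{r_3}(p,w)\le\varepsilon$. We identify entities with point masses.

**Theorem 5.4 (Robustness).** *Let $m\ge1$, $n=m+2$ and $0<\mu\le1$. Consider an embedding with closed convex regions that accepts all triples of $G^1_m$ and has margin $\delta_s(\top,\bot)\ge\mu$. Suppose that the patterns of $\Sigma_5$ hold up to*
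$$\varepsilon\le\frac{\mu}{4n\,(12\ln(4/\mu))^5}.$$
*If $X_s$ is defined by $N$ linear inequalities, then $N\ge\frac12e^{(n-2)/128}$.*

Appendices D–F prove the results of this section.

## 6 Space Complexity

This section shows that Theorem 5.1 is nearly tight and examines its assumptions. We first read the model of Gutiérrez-Basulto & Schockaert (2018) in terms of transport.

**Proposition 6.1.** *Let $G$ be closed under a set $\Sigma$ of composition, hierarchy, symmetry and inversion patterns. Embed the entities as unit vectors in $\mathbb R^n$. For $p,q\in\Delta$, let $W_r(p,q)$ be the least mass that a coupling of $p$ and $q$ puts on pairs $(a,b)$ with $r(a,b)\notin G$. Then the regions $X_r=\{(p,q):W_r(p,q)=0\}$ capture $G$ and $\Sigma$. Each is defined by $2^n+2n+3$ linear inequalities, and also by $O(n^2)$ linear constraints with at most $n^2$ hidden variables.*

One coordinate is redundant, so dimension $n-1$ suffices. By Theorem 4.2, closed convex models cannot in general avoid this transport computation.

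Call $G$ *non-circular* for $\Sigma$ if the following digraph is acyclic. Its vertices are the triples of $G$. Each ground instance of a pattern with body in $G$ contributes arcs from its body triples to its head triple. Non-recursive sets of patterns always satisfy this condition.

**Proposition 6.2.** *Let $G$ be closed under, and non-circular for, a finite set $\Sigma$ of composition and hierarchy patterns. Then $G$ and $\Sigma$ are captured in dimension $n$ by regions $\{(\mathbf x,\mathbf y):\mathbf y\ge0,\ \mathbf x\le K_r\mathbf y\}$, which have $2n$ inequalities each.*

These regions resemble those of ExpressivE, with one-sided bands and a slope matrix in place of a slope vector.

**Discussion.** Both geometric assumptions of the lower bounds are needed. Keep the unit vectors, and write $r(a)=\{b:r(a,b)\in G\}$.

1. Without convexity, the finite set of true pairs is itself a region with the required properties.
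2. Without closedness, take all $(p,q)\in\Delta^2$ such that $p_a>0$ implies $q(r(a))>0$ for every $a$. These regions are convex, capture $G$ and its composition patterns, and have small constant-depth circuits. However, $s(\top,\bot)$ is then rejected with margin zero.

## 7 Conclusion

Full expressiveness and general composition are each cheap, but their combination can be exponentially expensive. In the worst case, five recursive patterns (i) force closed convex regions to decide transportation problems, (ii) raise the number of linear inequalities to $\Theta(2^n)$, and (iii) rule out small piecewise polynomial scoring functions of low depth for such regions. A compact closed convex model for arbitrary composition patterns therefore needs a stronger scoring mechanism, such as an inner optimization. Three questions remain open: which sets of patterns have polynomial cost, whether $\sqrt n$ is optimal in Theorem 5.3, and what happens with transcendental activation functions.

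## References

- R. Abboud, İ. İ. Ceylan, T. Lukasiewicz, T. Salvatori. BoxE: A box embedding model for knowledge base completion. *NeurIPS*, 2020.
- S. Badreddine, E. van Krieken, L. Serafini. On the theoretical limitations of embedding-based link prediction. *ICML*, 2026.
- C. Bourgaux, R. Guimarães, R. Koudijs, V. Lacerda, A. Ozaki. Knowledge base embeddings: Semantics and theoretical properties. *KR*, 2024.
- P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming* 26, 1983.
- V. Charpenay, S. Schockaert. Capturing knowledge graphs and rules with octagon embeddings. *IJCAI*, 2024.
- D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics* 7, 1957.
- P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
- V. Gutiérrez-Basulto, S. Schockaert. From knowledge graph embedding to ontology embedding? An analysis of the compatibility between vector space representations and rules. *KR*, 2018.
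- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
- B. F. Lourenço, H. Morgan, A. Ozaki, A. Pavlović, E. Sallinger. BoxLitE: A faithful knowledge base embedding based on convex optimization. arXiv:2605.23937, 2026.
- K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing* 28, 1999.
- A. Pavlović, E. Sallinger. ExpressivE: A spatio-functional embedding for knowledge graph completion. *ICLR*, 2023.
- A. Pavlović, E. Sallinger, S. Schockaert. Faithful differentiable reasoning with reshuffled region-based embeddings. arXiv:2406.09529, 2024.
- T. Reps. Program analysis via graph reachability. *Information and Software Technology* 40, 1998.
- V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 1965.
- Y. Wang, R. Gemulla, H. Li. On multi-relational link prediction with bilinear models. *AAAI*, 2018.
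- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* 133, 1968.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *JCSS* 43, 1991.

## A Overview of the Appendix

Appendix B lists the classical results that we use. Appendix C proves rigidity. Appendices D, E and F prove the lower bounds for regions, circuits and approximate capture. Appendix G proves the upper bounds.

## B Notation and Classical Results

We write $[m]=\{1,\dots,m\}$, $t^+=\max(t,0)$ and $t^-=(-t)^+$, applied to vectors entrywise. The indicator vector of a set $S$ is $\mathbf 1_S$, and $p(S)=\sum_{a\in S}p_a$.

**Fact B.1 (Gale, 1957; Strassen, 1965).** Let $\rho\subseteq A\times B$ with $A,B$ finite. Distributions $p$ on $A$ and $q$ on $B$ have a coupling supported on $\rho$ iff $p(S)\le q(\rho(S))$ for all $S\subseteq A$. Here $\rho(S)$ is the set of $\rho$-successors of elements of $S$.

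If $\rho$ is a partial order, then $\rho(S)$ is upward closed and contains $S$. Hence $p\preceq q$ whenever $p(U)\le q(U)$ for all upward closed sets $U$.

**Fact B.2 (Warren, 1968; Goldberg & Jerrum, 1995).** On $\mathbb R^2$, any $N$ polynomials of degree at most $D$, where $D\ge1$, realize at most $(4eND)^2\le(11ND)^2$ sign vectors in $\{-,0,+\}^N$.

**Fact B.3 (Hoeffding, 1963).** For uniform $\sigma\in\{-1,1\}^m$, $a\neq0$ and $t>0$, we have $\Pr[\langle a,\sigma\rangle\ge t]\le\exp(-t^2/(2\|a\|_2^2))$.

## C Proof of Rigidity

For $p\in\Delta$, let $p^b$ be the distribution of $\varphi^b$ when $\varphi$ has distribution $p$. For $\alpha\in[0,1]$, let $\langle\alpha\rangle\in\Delta$ put mass $\alpha$ on $\top$ and mass $1-\alpha$ on $\bot$.

**Lemma C.1.** *Suppose that all regions are convex and all triples of a restriction graph are accepted. Then every $Y_r$ is convex, and $p\preceq q$ implies $(p,q)\in Y_s$. Moreover, for all $p\in\Delta$,*
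$$(p,p)\in Y_s,\qquad(p,p^b)\in Y_{f_b},\qquad(p^b,p)\in Y_{g_b}.$$

**Proof.** The set $Y_r$ is convex because $\mathbf e(\cdot)$ is linear. If a coupling $\pi$ of $p$ and $q$ is supported on true $r$-pairs, then
$$(\mathbf e(p),\mathbf e(q))=\sum_{\varphi,\psi}\pi(\varphi,\psi)\,(\mathbf e_\varphi,\mathbf e_\psi)\in X_r.$$
Each listed pair has such a coupling. ∎

**Lemma C.2 (Amplification).** *Let $1\ge\alpha>\beta\ge0$, and put*
$$\alpha'=1-\frac{(1-\alpha)^2}{1-\beta},\qquad\beta'=\frac{\beta^2}{\alpha}.$$
*Then $(\alpha',\alpha)$ is a convex combination of $(\alpha,\beta)$ and $(1,1)$, and $(\beta,\beta')$ is a convex combination of $(\alpha,\beta)$ and $(0,0)$. The deficiencies $\kappa=1-\alpha+\beta$ and $\kappa'=1-\alpha'+\beta'$ satisfy $\kappa'\le\kappa^2$.*

**Proof.** Let $t_1=(1-\alpha)/(1-\beta)$ and $t_0=\beta/\alpha$. Both lie in $[0,1)$, and
$$(\alpha',\alpha)=t_1(\alpha,\beta)+(1-t_1)(1,1),\qquad(\beta,\beta')=t_0(\alpha,\beta).$$
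Furthermore, $t_1=1-\frac{\alpha-\beta}{1-\beta}\le\kappa$ and $t_0=1-\frac{\alpha-\beta}{\alpha}\le\kappa$. Thus $\kappa'=t_1(1-\alpha)+t_0\beta\le\kappa^2$. ∎

**Proof of Theorem 4.1.** The first implication is part of Lemma C.1. For the second, let $(p,q)\in Y_s$.

Since $(p^b,p)\in Y_{g_b}$, the pattern $g_b\circ s\Rightarrow u_b$ gives $(p^b,q)\in Y_{u_b}$. Since $(q,q^b)\in Y_{f_b}$, the pattern $u_b\circ f_b\Rightarrow s$ then gives $(p^b,q^b)\in Y_s$.

Fix $z\in\{0,1\}^m$. Restricting successively by $z_1,\dots,z_m$ turns each $\varphi$ into the constant $\varphi(z)$. Hence
$$(\langle\alpha\rangle,\langle\beta\rangle)\in Y_s\qquad\text{for }\alpha=\bar p(z),\ \beta=\bar q(z).$$

Suppose that $\alpha>\beta$. By Lemmas C.1 and C.2, $Y_s$ also contains $(\langle\alpha'\rangle,\langle\alpha\rangle)$ and $(\langle\beta\rangle,\langle\beta'\rangle)$. Two applications of transitivity give $(\langle\alpha'\rangle,\langle\beta'\rangle)\in Y_s$.

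Repeating this step $j$ times gives a pair in $Y_s$ of deficiency at most $\kappa^{2^j}$, where $\kappa<1$. These pairs converge to $(\top,\bot)$. So $(\mathbf e_\top,\mathbf e_\bot)$ lies in the closure of $X_s$, which contradicts admissibility. ∎

**Remark.** The proof uses the patterns only on the convex hull of the entity vectors. To avoid a repeated relation within a pattern, add copies $s',s''$ of $s$ to the graph, and replace transitivity by
$$s\circ s'\Rightarrow s'',\qquad s'\circ s''\Rightarrow s,\qquad s''\circ s\Rightarrow s'.$$
All three sets $Y_s,Y_{s'},Y_{s''}$ contain the diagonal, so $Y_s\subseteq Y_{s''}\subseteq Y_{s'}\subseteq Y_s$. They are therefore equal and transitive, and Theorem 4.1 holds unchanged.

**Proof of Theorem 4.2.** Let $\psi_j=\bigvee_{(i,j)\in\rho}v_i$, where the empty disjunction is $\bot$. Restricting a disjunction either gives $\top$, or deletes $v_1$ and lowers all other indices by one. So each $\psi_j$ generates at most $m$ nonconstant functions, including itself. Together with $\bot,\top,v_1,\dots,v_m$, these form a family of the stated size that is closed under restriction.

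If $(i,j)\in\rho$, then $v_i\le\psi_j$. A coupling supported on $\rho$ therefore gives membership in $X_s$, by the first implication of Theorem 4.1. Conversely, assume membership. The second implication at $z=\mathbf 1_S$ gives $p(S)\le q(\rho(S))$ for every $S\subseteq[m]$. Fact B.1 then provides the coupling. ∎

## D Proof of the Lower Bound for Regions

In $G^1_m$, the upward closed sets other than $\emptyset$ and $E$ are the sets $U_S=\{\top\}\cup\{v_i:i\in S\}$ with $S\subseteq[m]$. Since $p(U_S)=\bar p(\mathbf 1_S)$, Fact B.1 gives
$$\bar p\le\bar q\ \Longrightarrow\ p\preceq q.\tag{1}$$
By Theorem 4.1, every admissible embedding thus has $Y_s=\{(p,q):\bar p\le\bar q\}$.

**Proof of Theorem 5.1(a).** Suppose that $\mathbf e(p)=\mathbf e(q)$. As $(p,p)\in Y_s$, both $(p,q)$ and $(q,p)$ lie in $Y_s$. Hence $\bar p=\bar q$. The functions $\top,v_1,\dots,v_m$ are linearly independent, so $p=q$. Thus $\mathbf e(\cdot)$ is injective on $\Delta$, which means that the entity vectors are affinely independent. ∎

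**Proof of Theorem 5.1(b).** Let $q$ be uniform. For $w=(\nu_1,\dots,\nu_m,t)\in\mathbb R^{m+1}$, obtain $p(w)$ from $q$ by adding $\nu_i$ at $v_i$, subtracting $t$ at $\top$, and adjusting the entry at $\bot$ to keep total mass 1. On a small open ball $B$ around the origin, we have $p(w)\in\Delta$ and
$$(p(w),q)\in Y_s\iff\textstyle\sum_i\nu_i^+\le t.$$

Let $Z_j\subseteq\mathbb R^{m+1}$ consist of all $w$ for which $(\mathbf e(p(w)),\mathbf e(q))$ satisfies the $j$-th constraint. It is the preimage of a convex set under an affine map to $\mathbb R^k$. Let $V_j$ be the orthogonal complement of the kernel of that map's linear part. Then $\dim V_j\le k$. Since $Z_j$ is invariant under translations by the kernel, every supporting normal of $Z_j$ lies in $V_j$.

For $S\subseteq[m]$, choose $w_S\in B$ with $\nu_i>0$ on $S$, $\nu_i<0$ outside $S$, and $t=\sum_{i\in S}\nu_i$. Near $w_S$, the set $\bigcap_jZ_j$ equals the half-space $\sum_{i\in S}\nu_i\le t$. So $w_S$ lies in every $Z_j$, but is not an interior point of all of them.

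Choose $j$ such that $w_S$ is a boundary point of $Z_j$, and take a supporting hyperplane of $Z_j$ there. It also supports the local half-space, so its normal is a nonzero multiple of $(\mathbf 1_S,-1)$. Hence $(\mathbf 1_S,-1)\in V_j$.

For fixed $j$, the set $\{x:(x,-1)\in V_j\}$ is empty or an affine space of dimension at most $k-1$. Its points are determined by at most $k-1$ suitable coordinates, so it contains at most $2^{k-1}$ vectors $\mathbf 1_S$. All $2^m$ sets $S$ are covered, which gives $N\ge2^{m-k+1}=2^{n-k-1}$. ∎

**Proof of Corollary 5.2.** Some block rejects $s(\top,\bot)$. Regard this block as an embedding of its own. It has closed convex regions and accepts all true triples.

It also captures $\Sigma_5$. Indeed, take three block vectors that satisfy the body of a pattern, and fill their remaining coordinates with those of $\mathbf e_\top$. As $r(\top,\top)$ is true for all seven relations, the full vectors satisfy the body, and therefore the head.

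So the block is admissible, and Theorem 5.1(a) applies to it. ∎

## E Proof of the Lower Bound for Scoring Functions

The first lemma is a version of the exponential parametric cut example of Carstensen (1983). We prove the form that we need.

**Lemma E.1.** *For every $\ell\ge1$, there are reals $a_i,b_i$ and $c_{ij}\ge0$ such that*
$$Q(\lambda,z)=\sum_{i=1}^{2\ell}(a_i\lambda+b_i)z_i-\sum_{i<j}c_{ij}(z_i\lor z_j)$$
*has an upper envelope $H(\lambda)=\max_{z\in\{0,1\}^{2\ell}}Q(\lambda,z)$ with at least $2^\ell$ distinct affine pieces on $(-2^\ell,2^\ell)$.*

**Proof.** Name the bits $y_1,y'_1,\dots,y_\ell,y'_\ell$. Define
$$A_k=1+2^k\sum_{i<k}A_i,\qquad P_k=\sum_{i\le k}A_iy_i,\qquad P'_k=\sum_{i\le k}A_iy'_i.$$
Set $Q_0=0$ and
$$Q_k(\lambda)=Q_{k-1}(\lambda)+A_k\lambda(y_k-y'_k)+2^{k-1}\big[(2y'_k-1)P_{k-1}+(2y_k-1)P'_{k-1}\big].$$
The coefficient of $\lambda$ in $Q_k$ is $P_k-P'_k$. There is no constant term, and every product of two bits has a nonnegative coefficient that does not depend on $\lambda$. The identity $z_iz_j=z_i+z_j-(z_i\lor z_j)$ therefore puts $Q=Q_\ell$ into the required form.

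We claim that $Q_k(\lambda)$ has a unique maximizer over its $2k$ bits for every odd integer $\lambda$ with $|\lambda|<2^k$, and that these $2^k$ maximizers are distinct. This is clear for $Q_1=\lambda(y_1-y'_1)$.

Let $k\ge2$. Raising $y_k$ from 0 to 1 changes $Q_k$ by $A_k\lambda+2^kP'_{k-1}$. Raising $y'_k$ changes it by $-A_k\lambda+2^kP_{k-1}$. Both second summands lie in $[0,A_k)$, and $|\lambda|\ge1$. So there are two cases.

- If $\lambda>0$, every maximizer has $(y_k,y'_k)=(1,0)$. Then $Q_k(\lambda)=A_k\lambda+Q_{k-1}(\lambda-2^{k-1})$.
- If $\lambda<0$, every maximizer has $(y_k,y'_k)=(0,1)$. Then $Q_k(\lambda)=-A_k\lambda+Q_{k-1}(\lambda+2^{k-1})$.

In each case, the shifted parameter runs once through the odd integers of absolute value below $2^{k-1}$. The claim follows by induction.

Near each of these $2^\ell$ parameters, $H$ equals the affine function of the unique maximizer. Two such functions cannot coincide, since their maximizers would then be tied. ∎

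**Lemma E.2.** *Let a piecewise polynomial circuit with $N$ gates, depth $T$ and degree $D$ receive affine functions of a point in $\mathbb R^2$ as its inputs. Then at most $(11ND)^{2T+1}$ lines contain a nondegenerate segment of the boundary of the set that it decides.*

**Proof.** Fix the values of all step gates of depth below $t$. The arguments of the step gates of depth $t$ are then polynomials of degree at most $D$ on the plane. By Fact B.2 and induction, at most $(11ND)^{2T}$ vectors of step values occur.

Collect the argument polynomials of all step gates under all these vectors, and discard those that are identically zero. This leaves at most $N(11ND)^{2T}$ polynomials. If none of them vanishes at a point, then induction on depth shows that all step gates are constant near that point. So their zero sets cover the boundary.

If the boundary contains a segment, one polynomial vanishes at infinitely many of its points, and hence on its whole line. A nonzero polynomial of degree at most $D$ vanishes on at most $D$ lines. The number of lines is thus at most $ND(11ND)^{2T}$. ∎

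**Proof of Theorem 5.3.** Take $Q$ and $H$ from Lemma E.1. For $(\lambda,t)\in\mathbb R^2$, define weights $\nu$ on the entities of $G^2_{2\ell}$ by
$$\nu(v_i)=a_i\lambda+b_i,\qquad\nu(v_i\lor v_j)=-c_{ij},\qquad\nu(\top)=-t,$$
and choose $\nu(\bot)$ so that $\nu(E)=0$. Let $B$ be a bounded open rectangle containing the graph of $H$ over $[-2^\ell,2^\ell]$. Let $q$ be uniform, and choose $\eta>0$ so small that $p=q+\eta\nu$ lies in $\Delta$ throughout $B$. We claim that, on $B$,
$$(p,q)\in Y_s\iff t\ge H(\lambda).\tag{2}$$

For $z\in\{0,1\}^{2\ell}$, let $U_z=\{\varphi\in E:\varphi(z)=1\}$. Then
$$\bar p(z)-\bar q(z)=\eta\,\nu(U_z)=\eta\,(Q(\lambda,z)-t).$$
The direction from left to right in (2) now follows from Theorem 4.1.

Conversely, assume $t\ge H(\lambda)$, and let $U\ne\emptyset,E$ be upward closed. Define $z$ by setting $z_i=1$ iff $v_i\in U$. Then $U_z\subseteq U$. The difference $U\setminus U_z$ contains only disjunctions of two variables, and these have nonpositive weight. Hence $\nu(U)\le\nu(U_z)\le0$. Fact B.1 gives $p\preceq q$, and Theorem 4.1 gives $(p,q)\in Y_s$.

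The circuit input $(\mathbf e(p),\mathbf e(q))$ is an affine function of $(\lambda,t)$. By (2) and Lemma E.1, the boundary of the resulting planar set contains segments of $2^\ell$ distinct lines. Lemma E.2 completes the proof. ∎

## F Proof of Robustness

We prove Theorem 5.4. Lemma C.1 and implication (1) remain available, since they do not use the patterns. Every $Y_r$ is nonempty, compact and convex, so nearest points exist. The function $\delta=\delta_s$ is convex, 1-Lipschitz and zero on the diagonal. Unmarked norms are $\ell_1$ norms.

**Step 1: Restriction.** We show that
$$\delta(p^b,q^b)\le\delta(p,q)+2\varepsilon.\tag{3}$$
Let $(p_1,q_1)\in Y_s$ be nearest to $(p,q)$. Since $(p_1^b,p_1)\in Y_{g_b}$, some $(p_2,q_2)\in Y_{u_b}$ lies within $\varepsilon$ of $(p_1^b,q_1)$. Since $(q_2,q_2^b)\in Y_{f_b}$, we get $\delta(p_2,q_2^b)\le\varepsilon$. Restriction does not increase $\ell_1$ distances, so $(p_2,q_2^b)$ lies within $\delta(p,q)+\varepsilon$ of $(p^b,q^b)$. This proves (3).

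**Step 2: Transitivity.** We show that
$$\delta(p,w)\le3\theta+\varepsilon,\qquad\text{where }\theta=\delta(p,q)+\delta(q,w).\tag{4}$$
Let $(p_1,q_1),(q_2,w_2)\in Y_s$ be nearest to $(p,q)$ and $(q,w)$. The vectors $x=(q_2-q_1)^+$ and $y=(q_1-q_2)^+$ have the same mass $\tau\le\theta/2$, and $q_1+x=q_2+y$. Mixing with diagonal pairs shows that $Y_s$ contains
$$\frac{(p_1+x,\ q_1+x)}{1+\tau}\qquad\text{and}\qquad\frac{(q_2+y,\ w_2+y)}{1+\tau}.$$
Their middle points agree, so $\delta$ is at most $\varepsilon$ at $(p_1+x,\,w_2+y)/(1+\tau)$. This pair lies within $4\tau\le2\theta$ of $(p_1,w_2)$, which lies within $\theta$ of $(p,w)$. This proves (4).

**Step 3: Amplification.** We show that
$$(p,q)\in Y_s\ \Longrightarrow\ \bar p(z)-\bar q(z)<\tfrac3{16}\quad\text{for all }z.\tag{5}$$
Suppose otherwise. Applying (3) $m$ times gives $\alpha,\beta$ with deficiency at most $13/16$ and $\delta(\langle\alpha\rangle,\langle\beta\rangle)\le2m\varepsilon$.

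Consider one step of Lemma C.2, starting from a pair with $\delta$-value $h$. By convexity, both auxiliary pairs have $\delta$-value at most $h$. Two applications of (4) bound the value of the new pair by
$$3(6h+\varepsilon+h)+\varepsilon=21h+4\varepsilon.$$
After $j$ steps, the value is therefore at most $25^j\cdot2m\varepsilon$, and the deficiency is at most $(13/16)^{2^j}\le\exp(-\frac3{16}2^j)$.

Take the least $j$ with $2^j\ge6\ln(4/\mu)$. The deficiency is then at most $\mu/4$, so the pair lies within $\mu/2$ of $(\top,\bot)$. Also, $25^j\le(2^j)^5\le(12\ln(4/\mu))^5$. Since $m<n$, we obtain
$$\delta(\top,\bot)\le\frac\mu2+2m\varepsilon\,(12\ln(4/\mu))^5<\mu.$$
This contradicts the margin and proves (5).

**Step 4: Counting.** Let $q$ put mass $1/(2m)$ on each $v_i$, mass $1/16$ on $\top$, and the rest on $\bot$. For $\sigma\in\mathbb R^m$ with all $\sigma_i\ge-1$ and $\sum_i\sigma_i\le m$, let $p_\sigma\in\Delta$ put mass $(1+\sigma_i)/(2m)$ on $v_i$ and the rest on $\bot$. Then
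$$\max_z\big(\bar p_\sigma(z)-\bar q(z)\big)=\frac{\|\sigma^+\|}{2m}-\frac1{16}.$$
By (1) and Lemma C.1, the pair $(p_\sigma,q)$ lies in $Y_s$ if $\|\sigma^+\|\le m/8$. By (5), it lies outside $Y_s$ if $\|\sigma^+\|\ge m/2$. The latter holds for at least half of all $\sigma\in\{-1,1\}^m$.

On these pairs, each inequality defining $X_s$ takes the form $\langle a,\sigma\rangle\le c$. Evaluate it at the following point. Put $\sigma_i=-1$ wherever $a_i<0$, put $\sigma_i=m/8$ at one largest positive entry of $a$ if there is one, and put $\sigma_i=0$ elsewhere. The resulting pair lies in $Y_s$, so
$$c\ge\|a^-\|+\tfrac m8\|a^+\|_\infty.$$

A sign vector violating the inequality must therefore satisfy $\langle a^+,\sigma\rangle>\frac m8\|a^+\|_\infty$. This is impossible if $a^+=0$. Otherwise, Fact B.3 and $\|a^+\|_2^2\le m\|a^+\|_\infty^2$ show that it holds for at most a fraction $e^{-m/128}$ of the sign vectors. Hence $Ne^{-m/128}\ge\frac12$. ∎

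## G Proofs of the Upper Bounds

**Proof of Proposition 6.1.** Two point masses have only one coupling, so the embedding accepts exactly the triples of $G$.

For $r_1\circ r_2\Rightarrow r_3$, we use the standard gluing argument of optimal transport. Let $\pi_1$ and $\pi_2$ be optimal for $W_{r_1}(p,q)$ and $W_{r_2}(q,w)$. Define $\pi(a,b,c)=\pi_1(a,b)\pi_2(b,c)/q_b$, with value 0 if $q_b=0$. Its $(a,b)$- and $(b,c)$-marginals are $\pi_1$ and $\pi_2$, and its $(a,c)$-marginal couples $p$ and $w$. If $r_3(a,c)\notin G$, then $r_1(a,b)\notin G$ or $r_2(b,c)\notin G$. Thus
$$W_{r_3}(p,w)\le W_{r_1}(p,q)+W_{r_2}(q,w),$$
and the pattern is captured. For hierarchy, reuse the coupling. For symmetry and inversion, transpose it.

By Fact B.1, $X_r$ is defined by $2^n-1$ subset inequalities, $2n$ nonnegativity constraints and two equations. This makes $2^n+2n+3$ inequalities. Alternatively, take the entries of the coupling as nonnegative hidden variables, and prescribe their marginals and total mass. ∎

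**Proof of Proposition 6.2.** We use the standard device of counting derivations by matrix products. Set $K_r(a,b)=0$ if $r(a,b)\notin G$. Process the true triples in a topological order of the acyclic digraph. For each ground instance with head $r(a,b)$ and body in $G$, multiply the $K$-values of its body triples. Let $K_r(a,b)$ be 1 plus the sum of these products.

All matrices are nonnegative. Entrywise, $K_{r_1}K_{r_2}\le K_{r_3}$ for each pattern $r_1\circ r_2\Rightarrow r_3$, and $K_{r_1}\le K_{r_2}$ for each hierarchy pattern $r_1\Rightarrow r_2$.

Embed the entities as unit vectors. A triple $r(a,b)$ is then accepted iff $K_r(a,b)\ge1$, that is, iff it belongs to $G$. If $(\mathbf x,\mathbf y)\in X_{r_1}$ and $(\mathbf y,\mathbf z)\in X_{r_2}$, then $\mathbf z\ge0$ and
$$\mathbf x\le K_{r_1}\mathbf y\le K_{r_1}K_{r_2}\mathbf z\le K_{r_3}\mathbf z.$$
So composition is captured. Hierarchy follows from $\mathbf x\le K_{r_1}\mathbf y\le K_{r_2}\mathbf y$. ∎
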